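\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Exponential tail characterizations of UMD]{Exponential tail estimates with a universal rate\\ for conditionally symmetric processes in UMD spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a Banach space $V$ is UMD if and only if for some (equivalently, for every) $\kappa\in(0,\pi/4)$ the estimate
\[
\P(\sup_{u\geq0}\|N_u\|>t)\leq C_{\kappa,V}\,e^{-\kappa t/s}+7\,\P(\sup_{u\geq 0}\|M_u\|>s),\qquad s,t>0,
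\]
holds for all $V$-valued conditionally symmetric processes $M$ and $N$ starting at zero such that $N$ is characteristically dominated by $M$. In every nonzero space the estimate fails for $\kappa>\pi/4$. This strengthens a theorem of Bod\'o and Yaroslavtsev, which assumes tangency and gives polynomial decay. For tangent conditionally symmetric processes we show that every nonzero UMD space has the same critical rate as the real line, and that this rate is $1$ in the continuous case. We also obtain Lorentz norm inequalities for dominated conditionally symmetric processes, and $L^p$ inequalities, $1\leq p<\infty$, for arbitrary dominated local martingales in UMD spaces.
\end{abstract}
\maketitle

\section{Introduction}

A Banach space $V$ has the UMD property if there is a constant $\beta$ such that
\[
\Bigl\|\sum_n\eps_nd_n\Bigr\|_{L^2(\Omega;V)}\leq\beta\Bigl\|\sum_nd_n\Bigr\|_{L^2(\Omega;V)}
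\]
for all finite martingale difference sequences $(d_n)$ and all signs $(\eps_n)$. We write $\beta_V$ for the least such constant and refer to \cite{HNVW,Pis} for the general theory. By results of McConnell \cite{McC} and Hitczenko, extended to continuous time by Yaroslavtsev \cite{Yar}, these are exactly the spaces in which tangent martingales have comparable moments.

Bod\'o and Yaroslavtsev recently found a version of this fact that requires no moments. Write $M^*:=\sup_{u\geq0}\|M_u\|$ and let $0<p<\infty$. By \cite[Theorem 4]{BY}, $V$ is UMD if and only if
\begin{equation}\label{eq:BY}
\P(N^*>t)\lesssim_{p,V}\frac{s^p}{t^p}+\P(M^*>s),\qquad s,t>0,
\end{equation}
for all tangent conditionally symmetric processes $M$ and $N$. For the earlier scalar and Hilbert space inequalities see de la Pe\~na \cite{dlP} and Kwapie\'n and Woyczy\'nski \cite{KW}.

In this paper we weaken the hypothesis of \eqref{eq:BY} and find the critical rate of decay under the weaker hypothesis. All processes start at zero. Tangency means that the local characteristics of $M$ and $N$ agree at all times. We assume only that $N$ is \emph{characteristically dominated} by $M$ in the sense of \cite[Section 12.2]{Yar}, that is, almost surely
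\begin{equation}\label{eq:dom}
[\![N^c]\!]_\infty\leq[\![M^c]\!]_\infty,\qquad \nu^N(\R_+\times\cdot)\leq\nu^M(\R_+\times\cdot).
\end{equation}
First, we show in Theorem \ref{thm:main} that $V$ is UMD if and only if for some (equivalently, for every) $\kappa\in(0,\pi/4)$ all conditionally symmetric processes with \eqref{eq:dom} satisfy
\begin{equation}\label{eq:intro}
\P(N^*>t)\leq C_{\kappa,V}\,e^{-\kappa t/s}+7\,\P(M^*>s),\qquad s,t>0.
\end{equation}
No rate above $\pi/4$ is possible, even for real continuous martingales (Proposition \ref{prop:sharp}). Thus the geometry of a UMD space affects only the factor in front of the exponential.

Second, we return to the exact setting of \eqref{eq:BY}. Theorem \ref{thm:tangent} shows that the critical rate for tangent conditionally symmetric processes is also the same in all nonzero UMD spaces. It lies in $[\pi/4,1]$, and for continuous processes it equals $1$, the rate in Burkholder's sharp inequality for transforms of bounded real martingales (see \cite{Burk} and \cite[Section 3.7]{Os}). We do not compute the common rate for tangent processes with jumps. Nor do we decide whether \eqref{eq:intro} holds at $\kappa=\pi/4$, or give an explicit value of $C_{\kappa,V}$.

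Finally, we extend the Lorentz norm estimates of \cite[Theorem 13]{BY} from tangency to \eqref{eq:dom}. For $L^p$ norms with $1\leq p<\infty$ no symmetry is needed (Corollary \ref{cor:Lp}). This was proved in \cite{Yar} for quasi-left continuous martingales, and the general case was left open in \cite[Remark 12.10]{Yar}.

For tangent processes, exponential decay at a rate depending on $V$ is within reach of the usual iteration of good-$\lambda$ or BMO estimates; compare \cite[Proposition 3]{BY} and \cite{CV,Geiss}. Such an iteration loses a UMD constant in the exponent. It also requires a hypothesis that survives restarting at a stopping time, which \eqref{eq:dom} does not. Instead, we condition on the event that $N^*$ is large. Under the new measure, the UMD property serves only to show that certain terms are of lower order, and the leading term is controlled by a scalar supermartingale. Bounding a drift by a relative entropy is a well-known device on Wiener space \cite{BD,Leh}. We also borrow a construction from online learning \cite{BPS,RST}.

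\section{Conditionally symmetric processes and total characteristics}

Banach spaces are real and filtrations satisfy the usual conditions. Processes are adapted, c\`adl\`ag and separably valued, and they start at zero unless stated otherwise. We follow \cite{JS} for stochastic calculus. In particular, $\mu^M$ is the jump measure of $M$, $\nu^M$ is its compensator, and $f*\mu$ is the integral process of $f$. If $M^c$ is the continuous martingale part of $M$, then $[\![M^c]\!]_u$ is the quadratic form $y\mapsto[\langle M^c,y\rangle]_u$ on $V^*$. Two processes are \emph{tangent} if they have the same local characteristics $([\![M^c]\!],\nu^M)$.

A local martingale that has local characteristics is \emph{conditionally symmetric} if $\nu^M$ is invariant under $x\mapsto-x$. As in \cite{BY}, a general process $M$ is called \emph{conditionally symmetric} if there is a continuous local martingale $M^c$ such that the processes $M^c+x\one_{1/n\leq\|x\|\leq n}*\mu^M$ are conditionally symmetric local martingales converging to $M$ in ucp. For finite-dimensional local martingales with bounded jumps the two notions agree, by localization in $L^2$.

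For an interval $I$, let $\chi^M_I$ be the pair formed by the increment of $[\![M^c]\!]$ over $I$ and the measure $\nu^M(I\times\cdot)$. We put $\chi^M_u:=\chi^M_{[0,u]}$ and call $\chi^M:=\chi^M_{\R_+}$ the \emph{total characteristics}. Pairs are added and ordered componentwise, so \eqref{eq:dom} reads $\chi^N\leq\chi^M$.

We begin by reducing to bounded $M$ without changing the bound.

\begin{lemma}\label{lem:trunc}
Let $M,N$ be conditionally symmetric processes with $\chi^N\leq\chi^M$, and let $a:=\P(M^*>1)$. There is a conditionally symmetric martingale $\widehat M$ with jumps of norm at most $1$ and $\widehat M^*\leq M^*\wedge1$ for which the following hold.
\begin{enumerate}[\rm(i)]
\item There are a conditionally symmetric local martingale $\widehat N$ with jumps of norm at most $1$, a random measure $\gamma$ on the unit ball with $\E\gamma(V)\leq2a$, and an event $\Omega_0$ with $\P(\Omega_0^c)\leq7a$ on which
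\[
\widehat N=N,\qquad\gamma(V)\leq1,\qquad\chi^{\widehat N}\leq\chi^{\widehat M}+(0,\gamma).
\]
\item If $M$ and $N$ are tangent, there is a local martingale $\widetilde N$ tangent to $\widehat M$ with $\P(\widetilde N\neq N)\leq4a$. If moreover $M,N$ are continuous, so are $\widehat M,\widetilde N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first check that $M-x\one_{\|x\|>1}*\mu^M$ is a local martingale with continuous part $M^c$. By symmetry, $L^n:=x\one_{1/n\leq\|x\|\leq1}*\mu^M$ is a purely discontinuous local martingale. Along a subsequence, $L^n$ converges a.s.\ locally uniformly to $M-M^c-x\one_{\|x\|>1}*\mu^M$. If we stop when $\sup_n\|L^n\|$ exceeds a given level, the convergence is bounded, and the assertion follows. By symmetry again, we still have a local martingale after deleting the jumps in a predictable set invariant under $x\mapsto-x$, provided there are finitely many of them. The same applies to $N$.

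Let $\tau:=\inf\{u:\|M_u\|>1\}$ and
\[
B_\pm:=\{(u,x):u\leq\tau,\ \|M_{u-}\pm x\|>1\},\qquad B:=B_+\cup B_-.
\]
Since $\mu^M(B_+)\leq\one_{\tau<\infty}$, we have $\E\nu^M(B_-)=\E\nu^M(B_+)\leq a$. Hence $b:=\nu^M(B)$ satisfies $\E b\leq2a$. Note that $B$ contains every $(u,x)$ with $u\leq\tau$ and $\|x\|>1$. Let $\sigma$ be the minimum of $\tau$ and the first time at which $M$ has a jump in $B$. Then $\P(\sigma<\infty)\leq a+\E\mu^M(B_-)\leq2a$. The process $\widehat M:=(M-x\one_B*\mu^M)^\sigma$ has the stated bounds.

For (ii) take $\widetilde N:=(N-x\one_B*\mu^N)^\sigma$ and use $\E\mu^N(B)=\E b$.

For (i) take $\widehat N:=N-x\one_{\|x\|>1}*\mu^N$, and let $\gamma$ be the spatial marginal of $\one_B\one_{\|x\|\leq1}\nu^M$. Let $\Lambda$ be the compensator of $J:=\one_{\|x\|>1}*\mu^N$. On $\{\tau=\infty\}$ we have $\Lambda_\infty\leq b$, so
\[
\P(\sigma=\infty,\ b\leq1,\ J_\infty\geq1)\leq\E\int\one_{\Lambda_u\leq1}\ud J_u\leq\E(\Lambda_\infty\wedge1)\leq3a.
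\]
Thus $\Omega_0:=\{\sigma=\infty,\ b\leq1,\ J_\infty=0\}$ has the required properties.
\end{proof}

We use the following facts about a UMD space $V$ (see \cite{HNVW,Pis}). It is reflexive, has finite cotype, and has martingale type $r$ for some $r\in(1,2]$. Its dual has an equivalent uniformly convex norm.

\begin{remark}\label{rem:fd}
It will suffice to treat local martingales with values in a finite-dimensional subspace $E$ of a UMD space, with constants independent of $E$. Indeed, choose finite-dimensional spaces $F_1\subset F_2\subset\dots\subset V^*$ whose union norms the separable subspace in which the processes live. The restriction maps $\pi_n:V\to F_n^*$ are metric quotient maps, and $(\pi_nN)^*\uparrow N^*$. Characteristics are pushed forward by $\pi_n$, so symmetry, tangency and inequalities between characteristics are preserved. Finally, each $F_n^*$ is a subspace of the $\ell^2$-sum of all spaces $(\R^d,\|\cdot\|)$ with UMD constant at most $\beta_V$, and this sum is UMD. In particular, the resulting constants depend on $V$ only through $\beta_V$.
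\end{remark}

Until the end of Section \ref{sec:change}, $V$ is UMD and $E\subset V$ is finite-dimensional. For a pair $\chi=(c,\nu)$ on $E$, let $\xi_\chi$ be a symmetric infinitely divisible vector with
\[
\E e^{i\langle\xi_\chi,y\rangle}=\exp\Bigl(-\frac12c(y)-\int(1-\cos\langle x,y\rangle)\ud\nu(x)\Bigr).
\]
For $1\leq p<\infty$ put $\rho_p(\chi):=\|\xi_\chi\|_p$, and write $\rho:=\rho_2$. We set $\rho_p(\chi)=\infty$ if $c$ or $\int(\|x\|^2\wedge1)\ud\nu$ is not finite. Adding pairs corresponds to adding independent symmetric vectors. Therefore $\rho_p$ is increasing, subadditive, and continuous along increasing sequences. Type $r$ and Minkowski's inequality give
\begin{equation}\label{eq:type}
\rho\Bigl(\sum_j\chi_j\Bigr)\lesssim_V\Bigl(\sum_j\rho(\chi_j)^r\Bigr)^{1/r}.
\end{equation}
If $\gamma$ is a measure of mass at most $1$ on the unit ball, then $\|\xi_{(0,\gamma)}\|$ is dominated by a Poisson variable with mean $\gamma(E)$. Hence
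\begin{equation}\label{eq:atom}
\rho(0,\gamma)\leq2,\qquad\rho_p(0,\gamma)^p\lesssim_p\gamma(E).
\end{equation}
This applies to $\gamma=\nu^M(\{u\}\times\cdot)$ whenever the jumps of $M$ have norm at most $1$.

The next proposition combines the decoupling theorem of \cite{Yar} with Poissonization. The role of finite cotype in the latter is classical, see \cite{AGMZ}.

\begin{proposition}\label{prop:mom}
Let $1\leq p<\infty$, and let $X$ be an $E$-valued special semimartingale with local martingale part $X'$. Then
\[
\E((X')^*)^p\lesssim_{p,V}\E\rho_p(\chi^X)^p.
\]
If $X=X'$, the reverse inequality holds as well.
\end{proposition}

\begin{proof}
By monotone convergence we may stop $X$ at a fixed time $T$. By \cite[Theorems 3.7 and 3.8]{Yar}, an enlarged probability space carries a process $\widetilde X$ with $\E((X')^*)^p\eqsim_{p,V}\E(\widetilde X^*)^p$ and the following property. For a.e.\ $\omega$, the process $\widetilde X(\omega)$ is a martingale with independent increments whose characteristics are those of $X'$ at $\omega$.

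Fix such an $\omega$. By symmetrization and L\'evy's inequality, $\|\widetilde X^*\|_p\eqsim\|\widetilde X_T\|_p$. Write $\chi^X=(c,\nu_0+\sum_{i\geq 1}\nu_i)$, where $\nu_i=\nu^X(\{u_i\}\times\cdot)$ and the $u_i$ are the times charged by $\nu^X$. Let $\zeta_i$ have law $\nu_i+(1-\nu_i(E))\delta_0$. Since $\Delta X'_u=\Delta X_u-\int x\,\nu^X(\{u\}\times\mathrm dx)$, the L\'evy--Khintchine formula \cite[Theorem II.4.15]{JS} shows that $\widetilde X_T$ is distributed as the independent sum
\[
\xi_{(c,0)}+\eta+\sum_i(\zeta_i-\E\zeta_i).
\]
Here $\eta$ is the compensated Poisson integral with L\'evy measure $\nu_0$. The three terms are centered, so the $L^p$ norm of their sum is comparable to the sum of their norms. Symmetrization gives $\|\eta\|_p\eqsim\rho_p(0,\nu_0)$. It also gives $\|\sum(\zeta_i-\E\zeta_i)\|_p\leq2\|\sum\eps_i\zeta_i\|_p$ for independent Rademacher variables $\eps_i$, and the reverse bound with constant $2$ if all $\E\zeta_i=0$, as is the case when $X=X'$. It remains to prove that, for finite sums,
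\begin{equation}\label{eq:pois}
\Bigl\|\sum_{i}\eps_i\zeta_i\Bigr\|_p\eqsim_{p,V}\rho_p\Bigl(0,\sum_{i\geq 1}\nu_i\Bigr)=\Bigl\|\sum_{l\geq1}\sum_i\one_{P_i\geq l}\,\eps_{il}\zeta_{il}\Bigr\|_p.
\end{equation}
Here the $P_i$ are Poisson variables with mean $1$, the $\eps_{il},\zeta_{il}$ are copies of $\eps_i,\zeta_i$, and all these variables are independent.

Conditioning on $(\eps_{i1}\zeta_{i1})_i$ gives $\lesssim$ in \eqref{eq:pois}. For the converse we use the Maurey--Pisier multiplier inequality \cite[Proposition 9.14]{LT}. As $V$ has finite cotype, it provides $q<\infty$ such that $\|\sum\delta_i\eps_ix_i\|_p\lesssim_{p,V}(\E\delta_1)^{1/q}\|\sum\eps_ix_i\|_p$ for $x_i\in V$ and i.i.d.\ indicators $\delta_i$ independent of the signs. Apply this for each $l$, and note that $\sum_l\P(P_1\geq l)^{1/q}<\infty$.
\end{proof}

\section{An exponential supermartingale}

The number $\pi/4$ comes from a scalar inequality. Put
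\[
F(x):=\frac12\log\cos2x\quad(|x|<\pi/4),\qquad\psi(h):=\sqrt{\cosh2h}-1\quad(h\in\R).
\]
The function $\psi$ is smooth and even, $\psi''(0)=2$, and $0\leq\psi(h)\leq h^2$ for $|h|\leq1$. The following lemma handles simultaneous jumps of two processes. Each process is conditionally symmetric, but the pair need not be.

\begin{lemma}\label{lem:jump}
Let $|x|\leq\lambda<\pi/4$. Let $K$ be a measure on $\R^2\setminus\{0\}$ with bounded support and $\int(h^2+k^2)\ud K(h,k)<\infty$. Suppose that both marginals of $K$ are symmetric and that $|x|+|h|\leq\lambda$ $K$-a.e. Then
\begin{equation}\label{eq:jump}
\int\bigl(e^{F(x+h)-F(x)+k}-1-F'(x)h-k\bigr)\ud K\leq\int\bigl(\psi(k)-\psi(h)\bigr)\ud K.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $x\geq0$. Set
\begin{gather*}
a(h):=\tan2x\,\sin2h,\qquad b(h):=1-\cos2h,\qquad m:=\frac1{\cos2x}-1,\\
w(h):=\frac{\cos2(x+h)}{\cos2x}-1=-a(h)-b(h),\qquad v(k):=\tanh2k.
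\end{gather*}
Then $0\leq b\leq1$ and $-1<w\leq m$. Also $w<1$, because $w(h)+w(-h)\leq0$.

\emph{Step 1: separating the variables.} On $(-1,1)$ define
\begin{gather*}
R(u):=\Bigl(\frac{1+u}{1-u}\Bigr)^{1/4},\qquad G(u):=\frac12\int_0^u(1-z^2)^{-1/4}\ud z,\\
D(w,v):=\int_v^w\frac{R(u)-R(v)}{2\sqrt{1+u}}\ud u=G(w)-G(v)-\bigl(\sqrt{1+w}-\sqrt{1+v}\bigr)R(v).
\end{gather*}
We have $R(v)=e^k$ and $\sqrt{1+v}\,R(v)=(1+v)(1+\psi(k))$. So the integrand on the left of \eqref{eq:jump} equals
\[
\psi(k)+\bigl[v(1+\psi(k))-G(v)-k\bigr]+\bigl[G(w)+h\tan2x\bigr]-D(w,v).
\]
The first bracket is odd in $k$ and is $O(|k|^3)$, so its integral vanishes. The second is $O(h^2)$. Its even part is $-\frac12\int_{a-b}^{a+b}G'$, which is at most $-G(b)$ since $G'$ is even and increases on $[0,1)$. It therefore suffices to prove
\begin{equation}\label{eq:two}
\int D(w,v)\ud K\geq\frac3{64}\int b^2\ud K\qquad\text{and}\qquad\psi(h)\leq G(b)+\frac3{64}b^2.
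\end{equation}

\emph{Step 2: a quadratic bound for $D$.} Writing $R(u)-R(v)=\int_v^uR'(z)\ud z$, we see that $D(w,v)$ is the integral of
\[
\tfrac14\bigl[(1+u)^2(1+z)^3(1-z)^5\bigr]^{-1/4}
\]
over a triangle of area $(w-v)^2/2$. If $w<v$, then $u\leq z$ on this triangle, and the bracket is at most $(1-z^2)^5\leq1$. If $w>v$, then $u\leq w$, and the bracket is at most $1.3(1+w)^2$, because $(1+z)^3(1-z)^5\leq(3/4)^3(5/4)^5<1.3$. Now $1+w\leq2$ always, and $1+w\leq\sqrt2$ if $x<\pi/8$. Since $5.2<2^4$ and $2.6<(4/3)^4$, we obtain
\begin{equation}\label{eq:D}
D\geq\tfrac1{16}(w-v)^2\ \text{ always},\qquad D\geq\tfrac3{32}(w-v)^2\ \text{ if }x<\pi/8.
\end{equation}

\emph{Step 3: the distance from $w$ to a symmetric function.} Let $g^\downarrow$ denote the decreasing rearrangement on $(0,\infty)$ of a function $g\geq0$ with respect to $K$. Rearrangement contracts $L^2$ distances, and $(v_+)^\downarrow=(v_-)^\downarrow$. Hence, with $f:=(w_-)^\downarrow$,
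\begin{equation}\label{eq:rearr}
\|w-v\|_2^2\geq\|w_+-v_+\|_2^2+\|w_--v_-\|_2^2\geq\tfrac12\|f-(w_+)^\downarrow\|_2^2.
\end{equation}
Put $\eta:=(h_+)^\downarrow=(h_-)^\downarrow$. On $[0,\pi/4)$ the function $a+b$ increases, while $a-b$ increases on $[0,x]$ to its maximum $m$. Let $\ell(h):=(a-b)(h\wedge x)$. We have $w_+\leq\ell(h_-)$ and
\[
w_-=(a+b)(h_+)+(b-a)_+(h_-),
\]
where the two summands have disjoint supports. Thus, with $f_1:=(a+b)(\eta)$,
\[
f\geq f_1\geq\ell(\eta)\geq(w_+)^\downarrow,\qquad\int(f-m)_+^2=\int(f_1-m)_+^2+\int((b-a)(\eta)-m)_+^2.
\]
For $l\leq m$ the function $z\mapsto(z-l)^2-(z-m)_+^2$ is nondecreasing on $[l,\infty)$. Therefore
\[
(f-(w_+)^\downarrow)^2\geq(f-\ell(\eta))^2\geq(f_1-\ell(\eta))^2+(f-m)_+^2-(f_1-m)_+^2.
\]
Integrating and using \eqref{eq:rearr}, we get
\begin{equation}\label{eq:Theta}
\int(w-v)^2\ud K\geq\frac14\int\Theta(|h|)\ud K,\qquad\Theta:=(a+b-\ell)^2+(b-a-m)_+^2.
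\end{equation}

For $0\leq h\leq x$ we have $\Theta=4b^2$. If $x\geq\pi/8$, then $|h|\leq x$ $K$-a.e., and the first inequality in \eqref{eq:two} follows from \eqref{eq:D} and \eqref{eq:Theta}. If $x<\pi/8$, it follows in the same way once we show that $\Theta\geq2b^2$ for $h>x$. In this range $\ell=m$, and
\[
a^2=m(2+m)\,b(2-b)\geq2mb.
\]
If $b\geq a+m$, then $\Theta=2(b-m)^2+2a^2\geq2b^2$. Otherwise $x>0$, and
\[
z:=\frac am\geq\frac{a(x)}m=1+\cos2x>\sqrt2,\qquad b\leq m\min\{z^2/2,\,z+1\}.
\]
We have $(\sqrt2-1)z^2/2\leq z-1$ on $[\sqrt2,2+\sqrt2]$, and $(\sqrt2-1)(z+1)\leq z-1$ on $[1+\sqrt2,\infty)$. Hence $(\sqrt2-1)b\leq a-m$, and again $\Theta\geq(a+b-m)^2\geq2b^2$.

\emph{Step 4: the second inequality in \eqref{eq:two}.} As a function of $b$, the quantity $y=\cosh2h$ is analytic and solves $b(2-b)y''+(1-b)y'=y$. Thus $y=\sum c_nb^n$ on $[0,1]$, where $c_0=1$ and
\[
c_{n+1}=\frac{n^2+1}{(n+1)(2n+1)}\,c_n.
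\]
So $c_1=1$, $c_2=\frac13$, $c_3=\frac19$, and $\sum_{n\geq4}c_n=\cosh\frac\pi2-\frac{22}9<0.07$. On the other hand $G(b)\geq\frac b2+\frac{b^3}{24}$, whence
\begin{align*}
\Bigl(1+G(b)+\frac3{64}b^2\Bigr)^2&\geq1+b+\frac{11}{32}b^2+\frac{25}{192}b^3+\frac1{24}b^4\\
&\geq1+b+\frac13b^2+\frac19b^3+\frac{41}{576}b^4.
\end{align*}
Since $\frac{41}{576}>0.07$, the right-hand side is at least $\cosh2h$.
\end{proof}

For a real local martingale $X$ with bounded jumps put $\Psi^X:=[X^c]+\psi*\nu^X$.

\begin{proposition}\label{prop:super}
Let $X$ and $Y$ be real conditionally symmetric local martingales with bounded jumps and arbitrary initial values. If $|X|\leq\lambda<\pi/4$, then
\[
\exp\bigl(F(X)-F(X_0)+Y-Y_0+\Psi^X-\Psi^Y\bigr)
\]
is a supermartingale.
\end{proposition}

\begin{proof}
Apply It\^o's formula to $U:=\exp(F(X)-F(X_0)+Y-Y_0)$. Since $F''+F'^2=-2-F'^2$, the continuous martingale parts contribute to the drift $U_-$ times
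\[
\mathrm d[Y^c]-\mathrm d[X^c]-\tfrac12\,\mathrm d[Y^c-F'(X_-)\cdot X^c]\leq\mathrm d[Y^c]-\mathrm d[X^c].
\]
Next, disintegrate $\nu^{(X,Y)}=\mathrm dA_u\,K_u(\mathrm dh,\mathrm dk)$ as in \cite[Proposition II.2.9]{JS}. We have $|X_-+h|\leq\lambda$ $\nu^X$-a.e., and by symmetry also $|X_--h|\leq\lambda$. So Lemma \ref{lem:jump} applies to almost every $K_u$ with $x=X_{u-}$. Altogether, the drift of $U$ is at most $U_-\ud\Gamma$, where $\Gamma:=\Psi^Y-\Psi^X$.

As $\Gamma$ is predictable and of finite variation,
\begin{equation}\label{eq:ibp}
\mathrm d(Ue^{-\Gamma})=e^{-\Gamma}(\mathrm dU-U_-\ud\Gamma)+U_-e^{-\Gamma}(1+\Delta\Gamma-e^{\Delta\Gamma}).
\end{equation}
The last term is nonpositive. Hence $Ue^{-\Gamma}$ is a positive local supermartingale starting at $1$, and so a supermartingale.
\end{proof}

\section{Change of measure}\label{sec:change}

For a pair $\chi=(c,\nu)$ on $E$ with $\nu$ carried by the unit ball, define
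\[
\Psi(\chi,y):=c(y)+\int\psi(\langle x,y\rangle)\ud\nu(x),\qquad|\chi|:=\sup_{y\in B_{V^*}}\Psi(\chi,y)\leq\rho(\chi)^2.
\]
All suprema over $y$ below are over the unit ball $B_{V^*}$. Since $\dim E<\infty$, they can be taken over a countable set.

A functional that attains $|\chi^M|$ depends on the whole path, so it cannot be used in Proposition \ref{prop:super}. The next lemma replaces it by a predictable one. Its first step adapts the construction of experts from a mistake bound due to Ben-David, P\'al and Shalev-Shwartz \cite{BPS}. For the related uniform martingale laws of large numbers see Rakhlin, Sridharan and Tewari \cite{RST}.

\begin{lemma}\label{lem:pred}
For each $R>0$ there is $m_0=m_0(R,V)$ with the following property. Let $m\geq m_0$, and let $\chi_1,\dots,\chi_m$ be random pairs on $E$, adapted to a filtration $(\mathcal G_j)_{j=0}^m$, with measures carried by the unit ball and $\rho(\chi_j)\leq R$. Then there are $\mathcal G_{j-1}$-measurable $y_j\in B_{V^*}$ such that
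\[
\E\Bigl|\sum_{j=1}^m\chi_j\Bigr|\leq\E\sum_{j=1}^m\Psi(\chi_j,y_j)+m.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\phi:\R\to\R$ be bounded and Lipschitz. Let $(\xi_j)$ be $E$-valued and adapted to some filtration $(\mathcal A_j)$, with $\E\|\xi_j\|^2\leq R^2$. We claim that
\begin{equation}\label{eq:ulln}
\E\sup_y\sum_{j=1}^m\phi(\langle\xi_j,y\rangle)\leq\sum_{j=1}^m\E\sup_y\E\bigl(\phi(\langle\xi_j,y\rangle)\bigm|\mathcal A_{j-1}\bigr)+o(m),
\end{equation}
where the error depends only on $\phi$, $R$ and $V$. Replacing $\xi_j$ by $\xi_j\one_{\|\xi_j\|\leq K}$ changes each side by at most $2m\|\phi\|_\infty R^2/K^2$. After a further approximation, we may thus assume that the $\xi_j$ are simple and bounded by a fixed $K$.

Fix $\eta>0$ and an equivalent uniformly convex norm $\|\cdot\|_0\leq\|\cdot\|$ on $V^*$. For a nonempty closed convex set $C\subset B_{V^*}$, let $z(C)$ be its point of least $\|\cdot\|_0$-norm, and put $z(\varnothing):=0$. By uniform convexity there is $\delta>0$ such that, whenever $\varnothing\neq C'\subset C$ and $\|z(C')-z(C)\|\geq\eta/K$,
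\begin{equation}\label{eq:uc}
\|z(C)\|_0\leq\tfrac12\|z(C)+z(C')\|_0\leq\|z(C')\|_0-\delta.
\end{equation}
Let $d:=\lceil1/\delta\rceil$. Consider the words $\alpha=(\alpha_1,\dots,\alpha_m)$ with letters in $\{*\}\cup(\eta\mathbb Z\cap[-K-\eta,K+\eta])$ that have at most $d$ letters other than $*$. There are $O(m^d)$ such words. For each of them set $C_0:=B_{V^*}$ and
\[
C_j:=\begin{cases}C_{j-1},&\alpha_j=*,\\ \{y\in C_{j-1}:|\langle\xi_j,y\rangle-\alpha_j|\leq\eta\},&\text{otherwise}.\end{cases}
\]
The sequence $y^\alpha_j:=z(C_{j-1})$ is predictable.

Given $\omega$ and $y\in B_{V^*}$, we build a word recursively. If $|\langle\xi_j,y-y_j^\alpha\rangle|\leq3\eta$, take $\alpha_j=*$. Otherwise let $\alpha_j$ be a grid point within $\eta$ of $\langle\xi_j,y\rangle$. Then $y\in C_j$ for all $j$. In the second case $|\langle\xi_j,y^\alpha_{j+1}-y^\alpha_j\rangle|>\eta$, so by \eqref{eq:uc} this case occurs at most $d$ times. Consequently
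\[
\sup_y\sum_j\phi(\langle\xi_j,y\rangle)\leq\max_\alpha\sum_j\phi(\langle\xi_j,y_j^\alpha\rangle)+3\eta m\operatorname{Lip}(\phi)+2d\|\phi\|_\infty.
\]
For each $\alpha$, split the sum on the right into its predictable and martingale parts. The predictable part is at most $\sum_j\sup_y\E(\phi(\langle\xi_j,y\rangle)|\mathcal A_{j-1})$. By the Azuma--Hoeffding inequality, the maximum of the martingale parts has expectation $O(\sqrt{m\log m})$. Since $\eta$ is arbitrary, \eqref{eq:ulln} follows.

\emph{Step 2.} Fix an even $\phi\in C_c^\infty(\R)$ that equals $\psi$ on $[-1,1]$. Let $\chi=(c,\nu)$ be a value of some $\chi_j$, and let $y\in B_{V^*}$. The L\'evy process whose law at time $\theta$ is that of $\langle\xi_{\theta\chi},y\rangle$ has generator
\[
\mathcal Lg(z)=\tfrac12c(y)g''(z)+\tfrac12\int\bigl(g(z+\langle x,y\rangle)+g(z-\langle x,y\rangle)-2g(z)\bigr)\ud\nu(x).
\]
We have $\|\mathcal Lg\|_\infty\leq\frac12R^2\|g''\|_\infty$ and $\mathcal L\phi(0)=\Psi(\chi,y)$. Two applications of Dynkin's formula give
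\begin{equation}\label{eq:dynkin}
\bigl|\E\phi(\langle\xi_{\theta\chi},y\rangle)-\theta\Psi(\chi,y)\bigr|\leq\theta^2R^4\|\phi^{(4)}\|_\infty.
\end{equation}

Fix $\theta\in(0,1)$ and adjoin independent uniform variables $U_j$. Let $\xi_j$ be a measurable function of $(\chi_j,U_j)$ whose conditional law given $\mathcal G_m$ is that of $\xi_{\theta\chi_j}$. Apply \eqref{eq:ulln} with $\mathcal A_j:=\mathcal G_j\vee\sigma(U_1,\dots,U_j)$. Using Jensen's inequality conditionally on $\mathcal G_m$ on the left, and \eqref{eq:dynkin} on both sides, we find
\[
\E\Bigl|\sum_j\chi_j\Bigr|\leq\sum_j\E\sup_y\E\bigl(\Psi(\chi_j,y)\bigm|\mathcal G_{j-1}\bigr)+2\theta R^4\|\phi^{(4)}\|_\infty m+\frac{o(m)}\theta.
\]
Choose $\theta$, and then $m_0$, so that the last two terms add up to at most $m/2$. Finally choose $y_j$ measurably from a countable set so as to come within $1/2$ of the $j$-th supremum.
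\end{proof}

Call a probability measure $\Q$ \emph{admissible} if it has a density with respect to $\P$ that is bounded and bounded away from zero. Put $\mathcal H(\Q):=\E_\Q\log(\mathrm d\Q/\mathrm d\P)$. By Girsanov's theorem \cite[Theorems III.3.17 and III.3.24]{JS}, an $E$-valued $\P$-martingale $N$ with bounded jumps is a special $\Q$-semimartingale. Under $\Q$ its continuous characteristic is unchanged, and its jump compensator is $Y\nu^N$ for a predictable function $Y\geq0$.

\begin{lemma}\label{lem:Q}
Let $N$ be a bounded $E$-valued martingale with jumps of norm at most $1$. Let $\Q$ be admissible, and let $N'$ be the $\Q$-local martingale part of $N$. Then for every $\eps>0$
\[
\E_\Q(N')^*\leq\eps\mathcal H(\Q)+C_{\eps,V}\,\E_\Q\rho(\chi^N),
\]
where $\chi^N$ is computed under $\P$.
\end{lemma}

\begin{proof}
Fix an integer $K$ with $\log K\geq1+2/\eps$. For $\delta>0$ let $J:=\one_{Y>K,\|x\|>\delta}*\mu^N$, and let $\Lambda$ be its $\P$-compensator. Both are integrable, because $N$ is bounded and $\dim E<\infty$. Identity \eqref{eq:ibp} with $U=K^J$ and $\Gamma=(K-1)\Lambda$ gives $\E K^{J_\infty}e^{-(K-1)\Lambda_\infty}\leq1$. By Jensen's inequality,
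\[
\log K\;\E_\Q J_\infty\leq\mathcal H(\Q)+(K-1)\E_\Q\Lambda_\infty\leq\mathcal H(\Q)+\E_\Q J_\infty.
\]
The last step uses that the $\Q$-compensator of $J$ dominates $K\Lambda$. Thus $\E_\Q J_\infty\leq\eps\mathcal H(\Q)/2$. Letting $\delta\to0$, we see that the $\Q$-martingale part of $x\one_{Y>K}*\mu^N$ has expected total variation at most $\eps\mathcal H(\Q)$.

Under $\Q$, the total characteristics of $N-x\one_{Y>K}*\mu^N$ are at most $K\chi^N$, and $\rho_1(K\chi^N)\leq K\rho(\chi^N)$. It remains to apply Proposition \ref{prop:mom} to this process, under $\Q$ and with $p=1$.
\end{proof}

We can now prove the central estimate. It assumes no relation between $M$ and $N$.

\begin{proposition}\label{prop:core}
Let $0<\lambda<\pi/4$ and $0<\theta<1$. Let $M,N$ be $E$-valued conditionally symmetric local martingales with jumps of norm at most $1$, and suppose that $M^*\leq\lambda$. Then for all $t>0$
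\[
\P\bigl(N^*>t,\ |\chi^N|\leq|\chi^M|+1,\ \rho(\chi^N)\leq\rho(\chi^M)+2\bigr)\leq C_{\lambda,\theta,V}\,e^{-\theta t}.
\]
\end{proposition}

\begin{proof}
It suffices to consider $t$ large in terms of $\lambda$, $\theta$ and $V$. Stop $N$ when its norm first exceeds $t$. This does not increase $\chi^N$, so we may assume that $N$ is bounded and estimate the probability of
\[
A_0:=\bigl\{\|N_\infty\|\geq t,\ |\chi^N|\leq|\chi^M|+1,\ \rho(\chi^N)\leq\rho(\chi^M)+2\bigr\}.
\]
By Proposition \ref{prop:mom}, $\rho(\chi^N)^2$ and $|\chi^N|$ are now integrable.

\emph{Step 1: a clock for $M$.} Put $\sigma_0:=0$ and
\[
\sigma_{i+1}:=\inf\{u>\sigma_i:\rho(\chi^M_{(\sigma_i,u]})>R\}.
\]
Proposition \ref{prop:mom} applied to $M-M^{\sigma_i}$ gives $R^2\P(\sigma_{i+1}<\infty)\lesssim_V\P(\sigma_i<\infty)$. We fix $R=R(V)$ so that $\P(\sigma_i<\infty)\leq e^{-i}$ for all $i$. By continuity from below and \eqref{eq:atom}, $\rho(\chi^M_{(\sigma_i,\sigma_{i+1}]})\leq R+2$.

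Fix $\eps>0$ with $(1-2\eps)/(1+\eps)\geq\theta$, and an integer $L\geq(1+|F(\lambda)|)/\eps$. Set
\[
m:=\lceil t/L\rceil,\qquad\tau_j:=\sigma_{jL},\qquad\chi_j:=\chi^M_{(\tau_{j-1},\tau_j]}.
\]
Then, using \eqref{eq:type} for the last bound,
\begin{equation}\label{eq:clock}
\P(\tau_m<\infty)\leq e^{-t},\qquad\rho(\chi_j)\leq L(R+2),\qquad\rho(\chi^M_{\tau_m})\lesssim_V(mL)^{1/r}.
\end{equation}

\emph{Step 2: an entropy inequality.} Let $\Q$ be admissible. All characteristics are still computed under $\P$. For large $t$, independently of $\Q$, Lemma \ref{lem:pred} applies under $\Q$ to $(\chi_j)$ and the filtration $(\mathcal F_{\tau_j})$. With the resulting functionals $y_j$ define
\[
S_u:=\sum_{j=1}^m\Bigl(F(\langle M_{u\wedge\tau_j},y_j\rangle)-F(\langle M_{u\wedge\tau_{j-1}},y_j\rangle)+\Psi\bigl(\chi^M_{(u\wedge\tau_{j-1},u\wedge\tau_j]},y_j\bigr)\Bigr).
\]
This process is adapted and bounded. Since $F(\lambda)\leq F\leq0$ on $[-\lambda,\lambda]$,
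\begin{equation}\label{eq:S}
\E_\Q S_\infty\geq\E_\Q|\chi^M_{\tau_m}|-m(1+|F(\lambda)|)\geq\E_\Q|\chi^M_{\tau_m}|-\eps mL.
\end{equation}

For a fixed $y\in B_{V^*}$ put
\[
Z^y_u:=S_u+\langle N_u,y\rangle-\Psi(\chi^N_u,y).
\]
Apply Proposition \ref{prop:super} between $\tau_{j-1}$ and $\tau_j$ with $X=\langle M,y_j\rangle$ and $Y=\langle N,y\rangle$, and after $\tau_m$ with $X=0$. It shows that $e^{Z^y}$ is a $\P$-supermartingale. If $D$ is the density process of $\Q$, then $e^{Z^y}/D$ is a $\Q$-supermartingale. By Jensen's inequality, so is $Z^y-\log D$.

Taking $y=0$, we see that $\log D-S$ is a bounded $\Q$-submartingale. Let $H$ be the increasing process in its Doob--Meyer decomposition. Since $\E_\Q\log D_0\geq0$,
\begin{equation}\label{eq:H}
\E_\Q H_\infty\leq\mathcal H(\Q)-\E_\Q S_\infty.
\end{equation}
Write $N=N'+B$, where $N'$ is a $\Q$-local martingale and $B$ is predictable and of finite variation. Both converge at infinity, by Lemma \ref{lem:Q}. The predictable part of $Z^y-\log D$ is $\langle B_u,y\rangle-\Psi(\chi^N_u,y)-H_u$, and it must be nonincreasing. The process $H$ does not depend on $y$, so we may take the supremum over countably many $y$ and get
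\[
\|B_\infty\|\leq|\chi^N|+H_\infty\qquad\text{a.s.}
\]
Together with \eqref{eq:S}, \eqref{eq:H} and Lemma \ref{lem:Q}, this gives
\begin{equation}\label{eq:entropy}
\E_\Q\Bigl(\|N_\infty\|+|\chi^M_{\tau_m}|-|\chi^N|-C_{\eps,V}\rho(\chi^N)\Bigr)\leq(1+\eps)\mathcal H(\Q)+\eps mL.
\end{equation}
The random variable on the left is $\P$-integrable and does not depend on $\Q$.

\emph{Step 3: conditioning.} Let $A:=A_0\cap\{\tau_m=\infty\}$, and assume that $\P(A)>0$. For $0<\delta<1$ the measure $\Q:=(1-\delta)\P(\cdot|A)+\delta\P$ is admissible, and $\mathcal H(\Q)\leq\log(1/\P(A))$. On $A$ we have $\chi^M_{\tau_m}=\chi^M$. Letting $\delta\to0$ in \eqref{eq:entropy} and using \eqref{eq:clock}, we obtain
\[
t-1-C'_{\eps,V}(mL)^{1/r}\leq(1+\eps)\log\frac1{\P(A)}+\eps mL.
\]
Since $mL\leq t+L$ and $r>1$, it follows for large $t$ that $(1+\eps)\log(1/\P(A))\geq(1-2\eps)t$. Hence $\P(A_0)\leq e^{-\theta t}+e^{-t}$.
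\end{proof}

\section{$L^0$ to $L^0$ inequalities}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $V$ be a Banach space and $0<\kappa<\pi/4$. Then $V$ is UMD if and only if there is a constant $C_{\kappa,V}$ such that
\begin{equation}\label{eq:main}
\P(N^*>t)\leq C_{\kappa,V}\,e^{-\kappa t/s}+7\,\P(M^*>s),\qquad s,t>0,
\end{equation}
whenever $M,N$ are $V$-valued conditionally symmetric processes starting at zero and $N$ is characteristically dominated by $M$. In this case $C_{\kappa,V}$ can be chosen to depend only on $\kappa$ and $\beta_V$.
\end{theorem}

\begin{proof}
\emph{The ``only if'' part.} By scaling we may take $s=1$. Write $\kappa=\theta\lambda$ with $0<\theta<1$ and $\lambda<\pi/4$. Take $\widehat M$, $\widehat N$, $\gamma$ and $\Omega_0$ from Lemma \ref{lem:trunc}(i), and the maps $\pi_n$ from Remark \ref{rem:fd}. On $\Omega_0$, the image $\gamma'$ of $\gamma$ under $\lambda\pi_n$ satisfies $|(0,\gamma')|\leq1$ and $\rho(0,\gamma')\leq2$. By subadditivity, the processes $\lambda\pi_n\widehat M$ and $\lambda\pi_n\widehat N$ satisfy on $\Omega_0$ both conditions on the characteristics in Proposition \ref{prop:core}. Therefore
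\[
\P\bigl(\Omega_0\cap\{(\pi_n\widehat N)^*>t\}\bigr)\leq C_{\kappa,V}\,e^{-\theta\lambda t}.
\]
Let $n\to\infty$, and recall that $\widehat N=N$ on $\Omega_0$ and $\P(\Omega_0^c)\leq7\P(M^*>1)$.

\emph{The ``if'' part.} Tangency implies \eqref{eq:dom}, and $e^{-\kappa t/s}\leq s/(\kappa t)$. So \eqref{eq:main} implies \eqref{eq:BY} with $p=1$, and $V$ is UMD by \cite[Theorem 4]{BY}.
\end{proof}

The threshold $\pi/4$ cannot be raised in any nonzero space, whatever constant replaces $7$.

\begin{proposition}\label{prop:sharp}
For each $\kappa>\pi/4$ there are real continuous martingales $M,N$ starting at zero with $M^*\leq1$, $[N]_\infty\leq[M]_\infty$, and $\sup_te^{\kappa t}\P(N^*>t)=\infty$.
\end{proposition}

\begin{proof}
Let $W$ be the canonical Brownian motion, let $\tau$ be its exit time from $(-1,1)$, and put $M:=W^\tau$. For $u<\tau$ define $I_u:=\int_0^u\tan^2(\pi W_v/2)\ud v$. By It\^o's formula,
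\begin{equation}\label{eq:K}
K_u:=-\int_0^u\tan\frac{\pi W_v}2\ud W_v=\frac2\pi\log\cos\frac{\pi W_u}2+\frac\pi4(u+I_u),\qquad u<\tau.
\end{equation}
Let $\Q$ be the law of Brownian motion conditioned to stay in $(-1,1)$, the taboo process of \cite{Kn}. Its density on $\sigma(W_v:v\leq T)$ is $\one_{\tau>T}\,e^{\pi^2T/8}\cos(\pi W_T/2)$. Under $\Q$, the process $W$ is an ergodic diffusion on $(-1,1)$ with invariant density $\cos^2(\pi x/2)$. Hence $I_T/T\to\int_{-1}^1\sin^2(\pi x/2)\ud x=1$ $\Q$-a.s. As $W_T$ converges in law to the invariant distribution, \eqref{eq:K} gives $K_T/T\to\pi/2$ in $\Q$-probability.

Fix $\alpha\in(0,1)$ with $\alpha^2\kappa>\pi/4$. For $T_0$ large enough, the stopping time
\[
\zeta:=\tau\wedge\inf\{u\in[T_0,\tau):\alpha^2I_u>u\}
\]
satisfies $\Q(\zeta=\infty)\geq1/2$. Put $N:=-\alpha\int\one_{(T_0,\zeta)}\tan(\pi W/2)\ud W$. Then $[N]_\infty\leq\zeta\leq\tau=[M]_\infty$. For large $T$ the event $\{\zeta>T,\ N_T>\alpha^2\pi T/2\}$ has $\Q$-probability at least $1/4$, so its $\P$-probability is at least $\frac14e^{-\pi^2T/8}$. In other words, $\P(N^*>t)\geq\frac14e^{-\pi t/(4\alpha^2)}$ for all large $t$.
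\end{proof}

We now turn to tangent processes. Let $\kappa(V)$ be the supremum of those $\kappa\geq0$ for which
\[
\P(N^*>t)\lesssim_{\kappa,V}e^{-\kappa t/s}+\P(M^*>s),\qquad s,t>0,
\]
holds for all $V$-valued tangent conditionally symmetric processes starting at zero. Define $\kappa_c(V)$ in the same way using only continuous processes. If $V$ is not UMD, both numbers vanish by \cite[Theorem 4 and Proposition 8]{BY}.

\begin{theorem}\label{thm:tangent}
For every nonzero UMD space $V$,
\[
\frac\pi4\leq\kappa(V)=\kappa(\R)\leq\kappa_c(V)=1.
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} gives $\kappa(V)\geq\pi/4$. Clearly $\kappa(V)\leq\kappa(\R)\leq\kappa_c(\R)$ and $\kappa_c(V)\leq\kappa_c(\R)$. Let $M=W^\tau$ be as in the previous proof and put $N:=-\int\operatorname{sgn}(W)\ud M$. These martingales are tangent. By Tanaka's formula, $N_\infty+1$ is the local time of $W$ at zero up to time $\tau$, which is exponentially distributed with mean $1$. Thus $\kappa_c(\R)\leq1$.

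It remains to prove that $\kappa(V)\geq\kappa(\R)$ and $\kappa_c(V)\geq1$. Fix $0<\lambda<\kappa(\R)$ in the first case and $0<\lambda<1$ in the second. By Lemma \ref{lem:trunc}(ii) and Remark \ref{rem:fd}, it suffices to show that
\begin{equation}\label{eq:goal}
\P(N^*>t)\leq e^{-\lambda t+o(t)},\qquad t\to\infty,
\end{equation}
uniformly over finite-dimensional $E\subset V$ and $E$-valued tangent pairs of the relevant class with $M^*\leq1$ and jumps of norm at most $1$. We stop both processes when $\|N\|$ first exceeds $t$, and estimate $\P(\|N_\infty\|\geq t)$.

\emph{Step 1: a scalar estimate.} We claim that for stopping times $\sigma\leq\sigma'$ and $\mathcal F_\sigma$-measurable $y\in B_{E^*}$,
\begin{equation}\label{eq:cond}
\E\bigl(e^{\lambda\langle N_{\sigma'}-N_\sigma,y\rangle}\bigm|\mathcal F_\sigma\bigr)\leq C_\lambda.
\end{equation}
In the continuous case we use Burkholder's function $g(x):=(1-|x|)e^{|x|}$. It is $C^2$ and satisfies $g''+2|g'|+g=0$. By It\^o's formula and the Kunita--Watanabe inequality, $g(\lambda\langle M,y\rangle)e^{\lambda\langle N,y\rangle}$ is a supermartingale after $\sigma$. This gives \eqref{eq:cond} with $C_\lambda=1/g(\lambda)$.

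In the general case, condition $\P$ on any non-null $\mathcal F_\sigma$-measurable subset of $\{\sigma<\infty\}$ and adjoin an independent Rademacher variable $\eps_0$. Put
\[
X_u:=\eps_0\langle M_{\sigma+u-1},y\rangle\one_{u\geq1},\qquad Y_u:=\eps_0\langle M_\sigma+N_{\sigma+u-1}-N_\sigma,y\rangle\one_{u\geq1}.
\]
Use the filtration that equals $\mathcal F_\sigma$ for $u<1$ and $\mathcal F_{\sigma+u-1}$ enlarged by $\eps_0$ for $u\geq1$. Then $X$ and $Y$ are real, tangent and conditionally symmetric, and $X^*\leq1$. Since $\lambda<\kappa(\R)$, the expectation of $e^{\lambda Y^*}$ is bounded by a constant depending only on $\lambda$. As $|\langle N_{\sigma'}-N_\sigma,y\rangle|\leq Y^*+1$, we get \eqref{eq:cond}.

\emph{Step 2: long blocks.} Put $L:=\sqrt t$, $m:=\lceil4t/L\rceil$, $\tau_0:=0$, and
\[
\tau_j:=\inf\{u>\tau_{j-1}:\|N_u-N_{\tau_{j-1}}\|>L\},\qquad e_j:=N_{\tau_j}-N_{\tau_{j-1}}.
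\]
Then $\|e_j\|\leq L+1$. Apply Theorem \ref{thm:main}, with $\kappa=2/3$ and $s=2$, to the processes restarted at $\tau_{j-1}$ and conditioned on $\{\tau_{j-1}<\infty\}$. For large $t$ this gives $\P(\tau_j<\infty)\leq e^{-L/4}\P(\tau_{j-1}<\infty)$. Hence $\P(\tau_m<\infty)\leq e^{-t}\leq e^{-\lambda t}$.

Let $A:=\{\|N_\infty\|\geq t,\ \tau_m=\infty\}$, which we may assume to be non-null, and let $\Q:=\P(\cdot|A)$. Put $b_j:=\E_\Q(e_j|\mathcal F_{\tau_{j-1}})$, and choose $\mathcal F_{\tau_{j-1}}$-measurable $y_j\in B_{E^*}$ norming $b_j$. By \eqref{eq:cond}, $\E\exp(\lambda\sum_{j\leq m}\langle e_j,y_j\rangle)\leq C_\lambda^m$. Jensen's inequality gives
\[
\lambda\,\E_\Q\sum_{j\leq m}\|b_j\|=\lambda\,\E_\Q\sum_{j\leq m}\langle e_j,y_j\rangle\leq\log\frac1{\P(A)}+m\log C_\lambda.
\]
Martingale type $r$ gives $\E_\Q\|\sum_{j\leq m}(e_j-b_j)\|\lesssim_V(L+1)m^{1/r}=o(t)$. Since $\|\sum_{j\leq m}e_j\|\geq t$ on $A$ and $m=o(t)$, we conclude that $\lambda t\leq\log(1/\P(A))+o(t)$. This proves \eqref{eq:goal}.
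\end{proof}

\section{Lorentz norm estimates}

For $0<p<\infty$, $0<q\leq\infty$ and a random variable $X\geq0$, let $\|X\|_{p,q}$ be the quasi-norm of $t\mapsto t\,\P(X>t)^{1/p}$ in $L^q((0,\infty),\mathrm dt/t)$.

\begin{theorem}\label{thm:lorentz}
Let $0<p<\infty$ and $0<q\leq\infty$. For a Banach space $V$ the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $V$ is UMD;
\item $\|N^*\|_{p,q}\lesssim_{p,q,V}\|M^*\|_{p,q}$ whenever $M,N$ are $V$-valued conditionally symmetric processes starting at zero and $N$ is characteristically dominated by $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii): Fix $p_0>\max\{1,p\}$. We first show that
\begin{equation}\label{eq:K-func}
\P(N^*>t)\lesssim_{p_0,V}\E\Bigl(\frac{M^*}t\wedge1\Bigr)^{p_0},\qquad t>0.
\end{equation}
We may take $t=1$. We use the notation of Lemma \ref{lem:trunc}(i), and by Remark \ref{rem:fd} we may assume that $\widehat M$, $\widehat N$ and $\gamma$ live on a finite-dimensional space. Put
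\[
Z:=\rho_{p_0}(\chi^{\widehat N})\wedge1,\qquad\zeta:=\inf\{u:\rho_{p_0}(\chi_u^{\widehat N})>1\}.
\]
By \eqref{eq:atom}, $\rho_{p_0}(\chi^{\widehat N}_\zeta)\lesssim_{p_0}Z$. Proposition \ref{prop:mom} therefore gives
\[
\P(\widehat N^*>1)\leq\P(\zeta<\infty)+\E((\widehat N^\zeta)^*)^{p_0}\lesssim_{p_0,V}\E Z^{p_0}.
\]
On $\Omega_0$ we have $Z\leq\rho_{p_0}(\chi^{\widehat M})+\rho_{p_0}(0,\gamma)$. By Proposition \ref{prop:mom} and \eqref{eq:atom} once more,
\[
\E Z^{p_0}\lesssim_{p_0,V}\P(\Omega_0^c)+\E(\widehat M^*)^{p_0}+\E\gamma(V)\lesssim\E(M^*\wedge1)^{p_0}.
\]
Since $N=\widehat N$ on $\Omega_0$, this proves \eqref{eq:K-func}. It follows that
\[
t^p\,\P(N^*>t)\lesssim_{p_0,V}\sum_{j\geq1}2^{-j(p_0-p)}(2^{-j}t)^p\,\P(M^*>2^{-j}t).
\]
Now take the quasi-norm of $L^{q/p}(\mathrm dt/t)$. It is invariant under dilations, and its power $\min\{1,q/p\}$ is subadditive. Summing the geometric series gives (ii).

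(ii) $\Rightarrow$ (i): By \cite[Theorem 13]{BY}, the inequality for tangent pairs already implies UMD.
\end{proof}

Proposition \ref{prop:mom} does not use symmetry. It therefore answers the question in \cite[Remark 12.10]{Yar}.

\begin{corollary}\label{cor:Lp}
Let $V$ be UMD and $1\leq p<\infty$. Let $M,N$ be $V$-valued local martingales that satisfy \eqref{eq:dom} and $\|N_0\|\leq\|M_0\|$ a.s. Then $\E(N^*)^p\lesssim_{p,V}\E(M^*)^p$.
\end{corollary}

\begin{proof}
Subtract the initial values and reduce to finite dimensions by Remark \ref{rem:fd}. Proposition \ref{prop:mom} and the monotonicity of $\rho_p$ give
\[
\E(N^*)^p\lesssim_{p,V}\E\rho_p(\chi^N)^p\leq\E\rho_p(\chi^M)^p\lesssim_{p,V}\E(M^*)^p.\qedhere
\]
\end{proof}

\end{document}
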